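# Decomposability and the efficiency of subprocess tests in graphical models for multivariate time series

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A missing edge in a given partial correlation graph can be checked in a subprocess made up of its endpoints and a separating set. We determine how much such checks can lose against an efficient test. The series is stationary Gaussian, of fixed dimension, with a regular and continuously differentiable spectral density, and efficiency refers to local alternatives in a specified direction. If the endpoints have $n$ minimal separators and all are complete, the worst-case loss of the best subprocess is exactly a factor $n$ in sample size, and an explicit combination of $2n-1$ subprocesses loses nothing. Otherwise the loss is unbounded, even for tests that use the vanishing of the endpoints' partial spectral coherencies given all separators at once. Thus the loss is bounded for all missing edges if and only if the graph is decomposable.

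*Some key words:* Decomposable graph; Minimal separator; Multivariate time series; Partial spectral coherency; Pitman efficiency.

## 1 Introduction

Partial correlation graphs (Brillinger, 1996, Dahlhaus, 2000) show which components of a multivariate time series remain associated after linear adjustment for all others. Fried & Didelez (2003) derive decomposition and collapsibility properties of these graphs and base a selection strategy on them. A missing edge $(a,b)$ of the current graph is re-examined by estimating the partial spectral coherency of $a$ and $b$ given a separating set, preferably their joint boundary. They expect a gain in power, while pointing out that some restrictions of the model remain unused. They also mention the possibility of consulting all separations. This raises the question of how good such checks can be made by choosing or combining the separating sets.

Several related results are available. For independent observations, Drton & Perlman (2007, Section 5) test edges given separators in a known supergraph. They remark that maximum likelihood estimates under that graph would be more efficient, and the asymptotic covariances of these estimates are given by Roverato & Whittaker (1998). If a graph is decomposable both with and without an edge, the likelihood ratio test for that edge reduces to a single clique (Lauritzen, 1996, Section 5.3). Chaudhuri (2014) orders partial correlations under different conditioning sets, and Meng et al. (2014) show that local estimators improve as their neighbourhoods grow. For time series, tests of a complete set of graphical restrictions are developed by Matsuda (2006), Eichler (2008) and Wolstenholme & Walden (2015). As far as we know, the worst-case gap between separator tests and efficient tests has not been determined, even for independent observations.

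We study this gap for Gaussian series with a regular, continuously differentiable spectral density. The graph is fixed and contains the true graph under the null hypothesis. The loss is the largest factor by which the series must be lengthened to match the best local power in a given direction. Let $\nu$ bound the variance inflation factors of $a$ and $b$ at all frequencies, and let $n$ be the number of minimal sets separating $a$ from $b$. We prove that the loss is as follows.

| | All minimal separators complete | Some minimal separator incomplete |
|---|---|---|
| Best single separator | between $n\nu/(n+\nu-1)$ and $\min(n,\nu)$ | between $\nu^{1/2}/10$ and $\nu$ |
| All separators combined | $1$ | between $\nu^{1/2}/10$ and $\nu$ |

The bounds hold for every graph and every missing edge. Both orders $\nu^{1/2}$ and $\nu$ occur in the last column, so neither exponent can be improved. The lower bounds in that column use white noise and hence apply to independent observations as well. In the first column serial dependence matters: on a tree the best single separator loses at most a factor two for white noise, but a factor arbitrarily close to $n$ for time series.

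Section 2 sets up the testing problem and Section 3 computes the information in a subprocess. Section 4 contains the main results. Section 5 applies them to the haemodynamic graph of Fried & Didelez (2003), and Section 6 discusses their scope.

## 2 Testing a Missing Edge

### 2.1 Graph Notations

Let $G=(V,E)$ be an undirected graph on $V=\{1,\ldots,k\}$, and fix distinct non-adjacent vertices $a$ and $b$. The *boundary* $bd(A)$ comprises the vertices outside $A$ with a neighbour in $A$. A set is *complete* if its vertices are pairwise adjacent.

A *separator* is a set $S\subseteq V\setminus\{a,b\}$ that meets every path from $a$ to $b$. Examples are $bd(a)$, $bd(b)$ and their union $bd(a,b)$. We write $A(S)$ and $B(S)$ for the connectivity components of $a$ and $b$ after removal of $S$. A separator is *minimal* if no proper subset is a separator, and then $S=bd\{A(S)\}=bd\{B(S)\}$. A graph is decomposable iff all minimal separators of all non-adjacent pairs are complete (Dirac, 1961, Lauritzen, 1996, Proposition 2.5).

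Two sets are *apart* if they are disjoint and no edge joins them. If $A\ni a$ and $B\ni b$ are connected and apart, then $V\setminus(A\cup B)$ is a separator. Hence

$$A\subseteq A(S),\quad B\subseteq B(S)\quad\text{for some minimal separator } S. \tag{1}$$

A $k\times k$ matrix is *supported on* $G$ if its off-diagonal entries are zero at all missing edges. It *vanishes on* $G$ if it is zero on the diagonal and at all edges. The unit vectors are denoted by $e_v$, and $^*$ denotes the conjugate transpose.

### 2.2 Hypotheses and Local Power

We observe $X(1),\ldots,X(T)$ from a $k$-variate stationary Gaussian series with mean zero and autocovariances $\Gamma(u)$. Its spectral density is normalised as $f(\lambda)=\sum_u\Gamma(u)e^{-\mathrm{i}u\lambda}$, and $\int$ denotes the average over $\lambda\in[-\pi,\pi]$. All functions of $\lambda$ are taken to be periodic and continuously differentiable, with conjugate values at $\lambda$ and $-\lambda$.

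Let $\mathcal F$ be the set of spectral densities that are positive definite at all frequencies, and write $g=f^{-1}$. The partial cross-spectrum given $S$ is $f_{ab\cdot S}=f_{ab}-f_{aS}f_{SS}^{-1}f_{Sb}$, and its standardised version $R_{ab\cdot S}$ is the partial spectral coherency. The graphical model $\mathcal F(G)$ consists of those $f\in\mathcal F$ for which $g$ is supported on $G$. It has the global Markov property (Dahlhaus, 2000): $f_{vw\cdot S}\equiv0$ whenever $S$ separates $v$ from $w$.

Fix $f\in\mathcal F(G)$ and a complex function $h\not\equiv0$. We consider the alternatives

$$f_T^{-1}=g+T^{-1/2}H,\qquad H=h\,e_ae_b^*+\bar h\,e_be_a^*, \tag{2}$$

which add a weak edge $(a,b)$. Tests will be classified by the restrictions on which their level rests. For a separator $S$ put

$$\mathcal H_S=\{\tilde f\in\mathcal F:\tilde f_{ab\cdot S}\equiv0\},\qquad \mathcal H_{\rm all}=\bigcap_S\mathcal H_S ,$$

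so that $\mathcal F(G)\subseteq\mathcal H_{\rm all}\subseteq\mathcal H_S$.

Fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of tests is *valid for* $\mathcal H$ if its asymptotic rejection probability is at most $\alpha$ along every sequence $\tilde f_T\in\mathcal H$ such that, for some $\tilde f\in\mathcal H$, $T^{1/2}(\tilde f_T^{-1}-\tilde f^{-1})$ converges uniformly to a continuously differentiable limit. For $\mathcal H\supseteq\mathcal F(G)$, we define the *information* $J(\mathcal H)$ by requiring that

$$\Phi\{J(\mathcal H)^{1/2}-z_\alpha\}$$

be the supremum, over valid tests, of the upper limit of the power against (2). We abbreviate

$$J_S=J(\mathcal H_S)\ \le\ J_{\rm all}=J(\mathcal H_{\rm all})\ \le\ I=J\{\mathcal F(G)\}.$$

Thus $J_S$ limits every valid test of zero partial coherency in the saturated model for $X_{S\cup\{a,b\}}$. The quantity $J_{\rm all}$ limits every way of combining or selecting such tests that keeps its level when all the tested coherencies vanish. Finally, $I$ describes a test that uses the whole graph. All our bounds are quadratic in $h$, so their ratios are ratios of sample sizes.

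For Hermitian matrix functions $D,\tilde D$ define

$$\langle D,\tilde D\rangle=\tfrac12\int\operatorname{tr}(fDf\tilde D),\qquad \|D\|^2=\langle D,D\rangle .$$

Let $\hat f(\lambda)=\sum_{|u|\le m}\hat\Gamma(u)e^{-\mathrm iu\lambda}$, where $m=\lfloor T^{1/3}\rfloor$ and $\hat\Gamma(u)$ is the uncentred sample autocovariance with divisor $T$. The first proposition is a version of standard asymptotic theory (Davies, 1973, Taniguchi & Kakizawa, 2000). We prove it under the present assumptions.

**PROPOSITION 1 (local power).** Let $f\in\mathcal F(G)\subseteq\mathcal H\subseteq\mathcal F$.

a) If $N$ is Hermitian and $(g+tN)^{-1}\in\mathcal H$ for all small $t>0$, then $J(\mathcal H)\le\|H-N\|^2$.

b) Let $\psi(\theta,F)=\psi(\bar\theta,\bar F)$ be a smooth real function of a complex number and a positive definite matrix, with $\psi(h,\tilde f)\equiv0$ for all $\tilde f\in\mathcal H$. Write its differential in $F$ at $(h,f)$ as $-\frac12\operatorname{tr}(W\,\mathrm dF)$, with $W$ Hermitian. Let $\hat\sigma$ be $\|W\|$ computed with $\hat f$ in place of $f$. The test that rejects if $\hat f\in\mathcal F$ and

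$$T^{1/2}\int\psi(h,\hat f)>z_\alpha\hat\sigma+T^{-1/7} \tag{3}$$

is valid for $\mathcal H$. If $\langle W,H\rangle=\|W\|^2>0$, its power against (2) tends to $\Phi(\|W\|-z_\alpha)$, so that $J(\mathcal H)\ge\|W\|^2$.

*Proof.* The following expansions hold at any $f\in\mathcal H$. Let $\mathcal T(D)$ be the block Toeplitz matrix with blocks $\int De^{\mathrm i(s-t)\lambda}$, $1\le s,t\le T$. For Hermitian $D$, its eigenvalues lie between the extreme eigenvalues of $D$ over all frequencies. Moreover, $\mathcal T(D)\mathcal T(\tilde D)-\mathcal T(D\tilde D)$ has Frobenius norm $o(T^{1/2})$ for any continuous $D,\tilde D$. This is immediate for trigonometric polynomials and extends by uniform approximation.

The stacked observations $\mathbf X$ have covariance matrix $\Omega=\mathcal T(f)$. Put

$$\Delta_T(D)=-\tfrac12T^{-1/2}\{\mathbf X'\mathcal T(D)\mathbf X-E\,\mathbf X'\mathcal T(D)\mathbf X\}.$$

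These centred Gaussian quadratic forms have eigenvalues $O(T^{-1/2})$. They are therefore jointly asymptotically normal, with covariances $\langle D,\tilde D\rangle$.

Suppose that $T^{1/2}(f_T^{-1}-g)\to D$ uniformly. Put $C=\Omega^{-1/2}\mathcal T(f_T-f)\Omega^{-1/2}$ and $Y=\Omega^{-1/2}\mathbf X$. Since $T^{1/2}(f_T-f)\to-fDf$, we have $C=-T^{-1/2}\Omega^{1/2}\mathcal T(D)\Omega^{1/2}+o(1)$ in Frobenius norm. In particular, $C$ is bounded in that norm and tends to zero in operator norm. The log likelihood ratio of $f_T$ to $f$ is thus

$$\tfrac12(Y'CY-\operatorname{tr}C)-\tfrac14\operatorname{tr}C^2+o_p(1)=\Delta_T(D)-\tfrac12\|D\|^2+o_p(1).$$

Hence $f_T$ is contiguous to $f$. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), the limiting mean of $\Delta_T(\tilde D)$ under $f_T$ is $\langle\tilde D,D\rangle$.

a) Under the null sequence $(g+T^{-1/2}N)^{-1}$, the log likelihood ratio of (2) to this sequence is asymptotically normal with variance $\|H-N\|^2$ and mean $-\frac12\|H-N\|^2$. The Neyman–Pearson lemma gives the bound.

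b) Continuous differentiability gives $\sum u^2|\Gamma(u)|^2<\infty$, and the same holds for the Fourier coefficients of $W$. The entries of $\hat\Gamma(u)$ have variance $O(T^{-1})$ uniformly in $u$. Therefore

$$\sup_\lambda|\hat f-f|=O_p(mT^{-1/2})+o(1)=o_p(1),\qquad E\int|\hat f-f|^2=O(m/T+m^{-2})=O(T^{-2/3}).$$

By Taylor expansion, the statistic in (3) equals

$$-\tfrac12T^{1/2}\int\operatorname{tr}\{W(\hat f-f)\}+O_p(T^{-1/6}).$$

By the Cauchy–Schwarz inequality, the first term has mean $T^{1/2}O(T^{-1}+m^{-2})=o(1)$. Its centred part is $\Delta_T(W_m)$, where the truncated Fourier series $W_m$ converges uniformly to $W$. So the statistic is $\Delta_T(W)+o_p(1)$, while $\hat\sigma\to\|W\|$ in probability.

Along a null sequence with direction $D$ we have $\langle W,D\rangle=\lim T^{1/2}\int\psi(h,f_T)=0$. This proves validity when $\|W\|>0$. When $\|W\|=0$, the statistic is $O_p(T^{-1/6})$ and the rejection probability tends to zero. Taking $D=H$ gives the power. □

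## 3 Information in Subprocesses

For a separator $S$, let $p_S$ be the unique vector such that $e_a-p_S$ is supported on $S$ and $fp_S$ is zero on $S$. It represents the residual of $X_a$ given $X_S$. Define $q_S$ in the same way from $e_b$, and put

$$x_S=p_S^*fp_S=f_{aa\cdot S},\qquad y_S=q_S^*fq_S=f_{bb\cdot S}.$$

These residual spectra decrease as $S$ grows. For $f\in\mathcal F(G)$, the global Markov property says that

$$fp_S\ \text{is supported on}\ A(S),\qquad fq_S\ \text{is supported on}\ B(S). \tag{4}$$

If $S\supseteq bd(a)$, then $p_S=ge_a/g_{aa}$ and $x_S=1/g_{aa}$, and similarly for $b$.

Write $[p,q]=h\,pq^*+\bar h\,qp^*$, so that $H=[e_a,e_b]$. Multiplying out gives

$$\tfrac12\operatorname{tr}(f[p,q]f[\tilde p,\tilde q])=\operatorname{Re}\{|h|^2(\tilde p^*fp)(q^*f\tilde q)+h^2(q^*f\tilde p)(\tilde q^*fp)\}. \tag{5}$$

In particular, (4) implies

$$\langle[p_S,q_S],H\rangle=\|[p_S,q_S]\|^2=\int|h|^2x_Sy_S. \tag{6}$$

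**PROPOSITION 2 (information).** Let $f\in\mathcal F(G)$. Then

a) $J_S=\int|h|^2x_Sy_S$ for every separator $S$;

b) $I=\min\|H-N\|^2$ over Hermitian $N$ supported on $G$, where the minimum can be taken at each frequency separately.

*Proof.* a) The non-zero entries of $N=H-[p_S,q_S]$ have both indices in $S\cup\{a\}$ or both in $S\cup\{b\}$. So $S$ still separates $a$ from $b$ in the graph of $g+tN$, and Proposition 1a) gives the upper bound.

For the lower bound take $\psi=-\operatorname{Re}(\bar\theta F_{ab\cdot S})$. We have $f_{ab\cdot S}=p_S^*fq_S$, and the differentials of $p_S$ and $q_S$ are supported on $S$. Hence $\mathrm dF_{ab\cdot S}=p_S^*\,\mathrm dF\,q_S$ and $W=[p_S,q_S]$. Now use (6) and Proposition 1b).

b) Project $\theta e_ae_b^*+\bar\theta e_be_a^*$ onto the Hermitian matrices supported on $G$, using the inner product $\frac12\operatorname{tr}(F\cdot F\,\cdot)$. Call the residual $W(\theta,F)$. It is smooth in its arguments, and $M=FWF$ vanishes on $G$ by orthogonality. Proposition 1a) gives $I\le\|W(h,f)\|^2$.

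Put $\psi=\frac12\operatorname{tr}(MF^{-1})$. If $F^{-1}$ is supported on $G$, then $\psi=0$ and $\operatorname{tr}(\mathrm dM\,F^{-1})=0$, so that $\mathrm d\psi=-\frac12\operatorname{tr}(W\,\mathrm dF)$. Since $\langle W,H\rangle=\|W\|^2$ and $W_{ab}=h\not\equiv0$, Proposition 1b) gives equality. □

The test in b) corrects the saturated estimate of $g_{ab}$ by the estimates at the other missing edges. This is the device of Cox & Wermuth (1990), applied at each frequency. Neither test requires knowledge of $f$.

The *variance inflation factor* of $a$ is $f_{aa}g_{aa}$. It equals $1/(1-R^2)$, where $R^2$ is the squared multiple coherency of $X_a$ with the other components. For $\nu>1$ define the losses

$$L_{\rm cl}(\nu)=\sup\frac{I}{J_{bd(a,b)}},\qquad L_{\rm one}(\nu)=\sup\frac{I}{\max_SJ_S},\qquad L_{\rm all}(\nu)=\sup\frac{I}{J_{\rm all}} .$$

The suprema are over all $h\not\equiv0$ and all $f\in\mathcal F(G)$ with $f_{aa}g_{aa}\le\nu$ and $f_{bb}g_{bb}\le\nu$ at all frequencies. Clearly $1\le L_{\rm all}\le L_{\rm one}\le L_{\rm cl}$. The loss $L_{\rm cl}$ belongs to the check in the closure $\{a,b\}\cup bd(a,b)$ recommended by Fried & Didelez (2003).

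**PROPOSITION 3 (boundaries).** For $f\in\mathcal F(G)$ we have $J_{bd(a,b)}=J_{V\setminus\{a,b\}}=\min_SJ_S$. Furthermore,

$$L_{\rm one}(\nu)\le\nu,\qquad L_{\rm cl}(\nu)\le\nu^2 .$$

The last bound is attained if there are edges $(a,c)$ and $(b,d)$ such that $\{a,c\}$ and $\{b,d\}$ are apart.

*Proof.* Both $bd(a,b)$ and $V\setminus\{a,b\}$ give the smallest possible residual spectra, $1/g_{aa}$ and $1/g_{bb}$.

For $S=bd(b)$, the matrix $H-[p_S,e_b]$ is supported on $G$. By (4) and (5),

$$I\le\|[p_S,e_b]\|^2=\int|h|^2x_Sf_{bb}\le\nu J_S\le\nu^2J_{bd(a,b)},$$

where we used $f_{bb}\le\nu/g_{bb}=\nu y_S$ and $x_S\le f_{aa}\le\nu/g_{aa}$.

For equality take white noise with unit variances in which only the pairs $(a,c)$ and $(b,d)$ are correlated, each with squared correlation $1-1/\nu$. Then $g_{aa}=g_{bb}=\nu$, while $x_S=y_S=1$ for the separator $S=V\setminus\{a,b,c,d\}$. □

To first order, therefore, the closure is the least informative choice and offers no gain over the saturated model for all variables. We now ask what better choices can achieve.

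## 4 Efficiency and Decomposability

Our examples use one construction. Let $P$ and $Q$ be disjoint trees in $G$, not necessarily induced, rooted at $a$ and $b$. Take independent standard normal variables $\varepsilon_v$. For a non-root vertex $v$ of either tree, with parent $\pi(v)$, put

$$X_v=X_{\pi(v)}+\tau_v^{1/2}\varepsilon_v,\qquad\tau_v>0. \tag{7}$$

For all other vertices put $X_v=\varepsilon_v$. The covariance matrix $\Sigma$ has its inverse supported on the forest $P\cup Q$. Moreover $\Sigma_{aa}=1$ and $(\Sigma^{-1})_{aa}=1+\sum_{\pi(v)=a}1/\tau_v$, and similarly for $b$.

### 4.1 Complete Separators

Minimal separators are naturally ordered by the components they cut off (Escalante, 1972). We need the following description of this order when they are complete. The graph itself need not be decomposable.

**PROPOSITION 4 (ordering).** Suppose that all minimal separators are complete. They can be numbered $S_1,\ldots,S_n$ such that, with $A_i=A(S_i)$ and $B_i=B(S_i)$,

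$$A_i\subseteq A_j,\quad B_j\subseteq B_i,\quad S_i\subseteq A_j\cup S_j,\quad S_j\subseteq B_i\cup S_i\qquad(i<j). \tag{8}$$

With $S_0=\{a\}$ and $S_{n+1}=\{b\}$, all sets $S_i\cup S_{i+1}$, $0\le i\le n$, are complete.

*Proof.* Let $S$ and $S'$ be minimal separators. Being complete, $S'$ cannot meet both $A(S)$ and $B(S)$. Suppose that it misses $A(S)$. Then $A(S)\subseteq A(S')$, and so $S=bd\{A(S)\}\subseteq A(S')\cup S'$. Thus $S$ misses $B(S')$, which gives $B(S')\subseteq B(S)$ and $S'\subseteq B(S)\cup S$. If $S'$ misses $B(S)$, the same relations hold with $S$ and $S'$ exchanged. Since $A(S)$ determines $S$, ordering these components by inclusion yields (8).

Let $1\le i<n$, and suppose that $s\in S_i\setminus S_{i+1}$ and $t\in S_{i+1}\setminus S_i$ are not adjacent. By (8), $s\in A_{i+1}$ and $t\in B_i$. The connected sets $A_i\cup\{s\}$ and $B_{i+1}\cup\{t\}$ are therefore apart. By (1), some $j$ has $s\in A_j$ and $t\in B_j$. The first property forces $j>i$ and the second $j<i+1$, a contradiction.

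If some $t\in S_1$ were not adjacent to $a$, then (1) applied to $\{a\}$ and $B_1\cup\{t\}$ would give $t\in B_j\subseteq B_1$, which is impossible. The case $i=n$ is symmetric. □

We write $p_i,q_i,x_i,y_i$ for the quantities belonging to $S_i$.

**PROPOSITION 5 (efficient combination).** Suppose that all minimal separators are complete, and let $f\in\mathcal F(G)$. Then $x_1\le\cdots\le x_n$, $y_1\ge\cdots\ge y_n$, and

$$J_{\rm all}=I=\int|h|^2\Big(\sum_{i=1}^nx_iy_i-\sum_{i=1}^{n-1}x_iy_{i+1}\Big). \tag{9}$$

This information is attained by the test (3) with

$$\psi(\theta,F)=-\operatorname{Re}\Big\{\bar\theta\Big(\sum_{i=1}^nF_{ab\cdot S_i}-\sum_{i=1}^{n-1}F_{ab\cdot S_i\cup S_{i+1}}\Big)\Big\}. \tag{10}$$

*Proof.* By (4) and (8), both $fp_i$ and $fq_{i+1}$ are zero on $S_i\cup S_{i+1}$ for $1\le i<n$. So the residual vectors of this separator are $p_i$ and $q_{i+1}$. As residual spectra decrease with the conditioning set, it follows that $x_i\le x_{i+1}$ and $y_{i+1}\le y_i$.

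The function (10) vanishes on $\mathcal H_{\rm all}$. By the proof of Proposition 2a), its differential at $f$ is given by

$$W=\sum_{i=1}^n[p_i,q_i]-\sum_{i=1}^{n-1}[p_i,q_{i+1}].$$

Each term has the form $[p_S,q_S]$ for a separator $S$. By (4), the matrix $f[p_S,q_S]f$ has non-zero entries only between $A(S)$ and $B(S)$, so it vanishes on $G$. Hence $W$ is orthogonal to all matrices supported on $G$.

Write $p_i=e_a-u_i$ and $q_i=e_b-v_i$, with $u_i,v_i$ supported on $S_i$, and put $u_0=e_a$. Then $W=\sum_{i=1}^n[u_{i-1}-u_i,\,e_b-v_i]$, and telescoping gives

$$H-W=[u_n,e_b]+\sum_{i=1}^n[u_{i-1}-u_i,\,v_i].$$

By Proposition 4 this is supported on $G$. Thus $W$ is the residual in Proposition 2b), and $I=\|W\|^2=\langle W,H\rangle$. Equation (6) evaluates this as the integral in (9), and Proposition 1b) shows that $J_{\rm all}\ge I$. □

The alternating sum (10) is a counterpart of the familiar clique and separator formula for decomposable models (Lauritzen, 1996, Section 5.3). For $n=1$ it reduces to a single test, as in the classical result on adding an edge.

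Formula (9) has a geometric meaning. At each frequency, $S_i$ contributes the area of the rectangle $[0,x_i]\times[0,y_i]$, whereas the efficient test collects the area of the union of these rectangles. The largest rectangle can change with the frequency, and the next result exploits this.

**PROPOSITION 6 (best single subprocess).** If there are $n$ minimal separators and all are complete, then

$$\frac{n\nu}{n+\nu-1}\le L_{\rm one}(\nu)\le\min(n,\nu).$$

In particular, $\sup_\nu L_{\rm one}(\nu)=n$.

*Proof.* By (9), $I\le\sum_iJ_{S_i}$. Together with Proposition 3 this gives the upper bound.

For the lower bound, we first construct for each $i$ a covariance matrix that favours $S_i$. If $i>1$, minimality provides a vertex $s\in S_i\setminus S_{i-1}$. Let $P$ be a path within $A_i$ from $a$ to a neighbour of $s$. By (8), $s\in B_j$ for all $j<i$, so $P$ meets each of these $S_j$. If $i=1$, let $P=\{a\}$. Choose $Q$ within $B_i$ in the same way, so that it meets all $S_j$ with $j>i$.

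In (7) take $\tau_v=\tau=1/(\nu-1)$ for a child of a root and $\tau_v=\eta$ elsewhere. Call the covariance matrix $\Sigma_i$. Its inverse has diagonal entries at most $\nu$ at $a$ and $b$. Since $S_i$ misses both paths, $x_i=y_i=1$. For $j\ne i$, the set $S_j$ contains a non-root vertex of one of the paths, so

$$x_jy_j\le1-\frac1{1+\tau+k\eta}=\frac1\nu+O(\eta).$$

Next choose smooth even weights $w_i\ge0$ with sum one, such that $w_i=1$ on a non-empty open symmetric set $U_i$ of frequencies. Put $g=\sum_iw_i\Sigma_i^{-1}$. Then $f=g^{-1}\in\mathcal F(G)$ and $g_{aa},g_{bb}\le\nu$. Convexity of matrix inversion gives $f_{aa},f_{bb}\le1$, so both variance inflation factors are at most $\nu$.

Take $h$ real and even, zero outside the sets $U_i$, with $\int h^21_{U_i}=1$ for each $i$. Then $I\ge n$ by (9), whereas

$$J_{S_j}\le1+(n-1)/\nu+O(\eta)\qquad(j=1,\ldots,n).$$

Non-minimal separators do no better. Let $\eta\to0$. □

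For a path from $a$ to $b$, $n$ is the number of interior vertices. Long paths thus show that the bound $L_{\rm one}(\nu)\le\nu$ of Proposition 3 is the best one that holds for all graphs.

By contrast, for white noise on a tree we have $I\le2\max_SJ_S$. To see this, standardise the variances and let $\rho$ be the correlation of $X_a$ and $X_b$. Correlations multiply along the path, so $(1-x_i)(1-y_i)=\rho^2$. Put $\gamma(x)=1-\rho^2/(1-x)$, with $\gamma\equiv1$ if $\rho=0$, and let $t=\max_i\min(x_i,y_i)$. One of the rectangles has area $t\gamma(t)$. Each of them lies in the region $\{0\le x\le t,\ 0\le y\le\gamma(x)\}$ or in its mirror image, and these two regions overlap in $[0,t]^2$. Since $|\gamma'|\le1$ on $[0,t]$, their union has area at most $2\{t\gamma(t)+t^2/2\}-t^2=2t\gamma(t)$.

### 4.2 Incomplete Separators

Consider first the chordless cycle $a,c,b,d$. Let $X$ be white noise in which the pairs $(a,c)$ and $(b,d)$ are independent of each other and both have correlation $r$. The only separator is $\{c,d\}$. The sample partial correlations $\hat\rho_{ab\cdot cd}$ and $\hat\rho_{cd\cdot ab}$ have asymptotic correlation $r^2$, and the second estimates zero under (2) as well. Replacing $\hat\rho_{ab\cdot cd}$ by

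$$\hat\rho_{ab\cdot cd}-r^2\hat\rho_{cd\cdot ab}$$

therefore retains the signal and multiplies the variance by $1-r^4$. For $r=0.95$, the separator test needs more than five times as many observations.

The missing edge inside the separator thus carries information about $(a,b)$. In a larger graph one might hope to recover this information from the other separators. We show that in the worst case this fails in every graph, starting with a suitable choice of $c$ and $d$.

**PROPOSITION 7 (obstruction).** Suppose that some minimal separator is incomplete. Then there are connected sets $A\ni a$ and $B\ni b$ which are apart, and distinct non-adjacent vertices $c,d\notin A\cup B$, such that $c$ and $d$ each have a neighbour in $A$ and have a common neighbour in $B$.

*Proof.* Consider quadruples $(A,B,c,d)$ as stated, except that $c$ and $d$ are only required to have a neighbour each in $B$. An incomplete minimal separator $S$ provides one, with $A=A(S)$ and $B=B(S)$. Choose one with $|B|$ as small as possible. If $B=\{b\}$ we are done.

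Otherwise let $v\ne b$ be a leaf of a spanning tree of $B$, so that $B\setminus\{v\}$ is connected. By minimality one of $c,d$, say $d$, has $v$ as its only neighbour in $B$. If $c$ were not adjacent to $v$, then $(A\cup\{d\},B\setminus\{v\},c,v)$ would be a quadruple with a smaller second set. Hence $v$ is a common neighbour. □

**PROPOSITION 8 (unbounded loss).** Let $\nu>1$.

a) If some minimal separator is incomplete, then $L_{\rm all}(\nu)\ge\nu^{1/2}/10$.

b) If $a$ and $b$ lie on a common chordless cycle, then $L_{\rm all}(\nu)\ge\nu^2/(2\nu-1)>\nu/2$.

Both bounds hold with the supremum restricted to white noise and $h\equiv1$.

*Proof.* We take $h\equiv1$ and $f\equiv\Sigma$ from (7). The two trees are independent. For real vectors $p,\tilde p$ supported on $P$ and $q,\tilde q$ supported on $Q$, equation (5) therefore becomes

$$\langle[p,q],[\tilde p,\tilde q]\rangle=(p'\Sigma\tilde p)(q'\Sigma\tilde q). \tag{11}$$

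We begin with a lower bound for $I$ that serves both parts. For a non-root vertex $v$, let $\xi_v=e_v-e_{\pi(v)}$, and let $D(v)$ consist of $v$ and its descendants. Then $\Sigma e_a=1_P$, $\Sigma e_b=1_Q$ and $\Sigma\xi_v=\tau_v1_{D(v)}$. Suppose that $u\in P$ and $v\in Q$ are non-root vertices with $\tau_u=\tau_v=\tau$, and that

$$\text{every edge of } G \text{ between } P \text{ and } Q \text{ has exactly one endpoint in } D(u)\cup D(v). \tag{12}$$

Put $W=[e_a,e_b]-\tau^{-1}[\xi_u,e_b]-\tau^{-1}[e_a,\xi_v]$. The matrix $\Sigma W\Sigma$ is zero outside $P\times Q$ and $Q\times P$, and its entry at $(i,j)\in P\times Q$ is $1-1_{D(u)}(i)-1_{D(v)}(j)$. By (12) it vanishes on $G$, so $W$ is orthogonal to all matrices supported on $G$. By (11), $\langle W,H\rangle=1$ and $\|W\|^2=1+2/\tau$. Proposition 2b) and the Cauchy–Schwarz inequality yield

$$I\ge\frac{\tau}{\tau+2}. \tag{13}$$

a) We may assume $\nu\ge100$, since $I\ge J_{\rm all}$. Take $A,B,c,d$ from Proposition 7. Let $a_c,a_d\in A$ be neighbours of $c$ and $d$, respectively, and let $b'\in B$ be a common neighbour.

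Let $P$ consist of the paths from $a$ to $a_c$ and $a_d$ in a spanning tree of $A$, with $c$ attached to $a_c$ as a leaf. Let $Q$ be a path within $B$ from $b$ to $b'$, with $d$ attached to $b'$. Each root has at most two children. Put

$$\tau=2(\nu-1)^{-1/2},\qquad\delta=\tau^2/2\le\tau .$$

In (7), use the increment variance $\tau$ at $c$ and $d$, $\delta$ at all other children of the roots, and $\eta$ elsewhere. The variance inflation factors of $a$ and $b$ are at most $1+2/\delta=\nu$. Condition (12) holds for $u=c$ and $v=d$, because $A$ and $B$ are apart and $c,d$ are not adjacent. So (13) applies.

To bound $J_{\rm all}$ we use

$$N=[e_c,e_{b'}]+[e_{a_d},e_d]-[e_c,e_d].$$

The matrix $\Sigma^{-1}+tN$ is supported on the graph $G'$ formed by the two trees and the edges $(c,b')$, $(a_d,d)$ and $(c,d)$. Only $(c,d)$ is not an edge of $G$. The only edges of $G'$ leaving $Q\setminus\{d\}$ are $(b',c)$ and $(b',d)$. A path from $a$ to $b$ in $G'$ thus enters this set at $b'$ and stays there. If the path uses $(c,d)$, we can instead go directly to $b'$ from whichever of $c,d$ comes first. This gives a path in $G$ on a subset of the same vertices.

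Consequently every separator in $G$ is a separator in $G'$. By the global Markov property for $G'$, $(\Sigma^{-1}+tN)^{-1}\in\mathcal H_{\rm all}$ for small $t$, and so $J_{\rm all}\le\|H-N\|^2$.

We have

$$H-N=[e_c-e_{a_d},\xi_d]+\big([e_a,e_b]-[e_{a_d},e_{b'}]\big),$$

and the two summands are orthogonal by (11). Their squared norms are

$$\tau\operatorname{var}(X_c-X_{a_d})\le\tau(\tau+2\delta)+O(\eta),\qquad \operatorname{var}(X_{a_d})\operatorname{var}(X_{b'})-1\le(1+\delta)^2-1+O(\eta).$$

Hence $J_{\rm all}\le\tau^2(2+\tau+\tau^2/4)+O(\eta)$. Combining this with (13), letting $\eta\to0$ and using $\tau<0.202$, we obtain

$$L_{\rm all}(\nu)\ge\frac1{\tau(\tau+2)(2+\tau+\tau^2/4)}\ge\frac1{4.9\,\tau}=\frac{(\nu-1)^{1/2}}{9.8}\ge\frac{\nu^{1/2}}{10}.$$

b) Let $c$ and $d$ be the neighbours of $b$ on the cycle. Split the cycle into a path $P$ from $a$ to $c$ and a path $Q$ from $b$ through $d$ to a neighbour $d'$ of $a$. In (7), use $\tau=1/(\nu-1)$ at the children $u,v$ of the roots and $\eta$ elsewhere. Both variance inflation factors equal $\nu$. The only edges of $G$ between $P$ and $Q$ are $(c,b)$ and $(a,d')$. Thus (12) holds, and (13) gives $I\ge1/(2\nu-1)$.

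With $\beta=1/(1+\tau)$, put

$$N=\beta[e_c,e_b]+\beta[e_a,e_{d'}]-\beta^2[e_c,e_d].$$

Then $\Sigma^{-1}+tN$ is supported on the cycle together with the chord $(c,d)$. The shortcut argument of a), with $b'=b$, again gives $J_{\rm all}\le\|H-N\|^2$. Here

$$H-N=[e_a-\beta e_c,\,e_b-\beta e_d]+\beta[e_a,\,e_d-e_{d'}].$$

As $\eta\to0$, the norm of the second term tends to zero. The squared norm of the first tends to $\{1-2\beta+\beta^2(1+\tau)\}^2=\nu^{-2}$. This proves b). □

In both constructions, a weak edge $(a,b)$ is closely imitated by a weak edge $(c,d)$ together with changes at existing edges. All partial coherencies of $a$ and $b$ given separators remain exactly zero under the imitation. A test whose level rests only on these coherencies must treat the imitation as a null hypothesis.

Propositions 3 and 8b) determine $L_{\rm one}$ and $L_{\rm all}$ for pairs on a chordless cycle to within a factor two. The smaller order in Proposition 8a) also occurs.

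**PROPOSITION 9 (sharpness).** Let $G$ consist of the chordless cycle $s,c,b,d$ and a vertex $a$ adjacent to $s$ only. Then

$$\nu^{1/2}/10\le L_{\rm all}(\nu)\le L_{\rm one}(\nu)\le1+(2\nu)^{1/2}.$$

*Proof.* The minimal separators are $S_1=\{s\}$ and the incomplete set $S_2=\{c,d\}$, so only the last inequality needs proof. Write $p_1=e_a-\beta e_s$, and consider

$$D_1=[p_2,q_1],\qquad D_2=[p_1,q_1]+[\beta e_s,q_2].$$

Both differences

$$H-D_1=[e_a-p_2,e_b]+[p_2,e_b-q_1],\qquad H-D_2=[p_1,e_b-q_1]+[\beta e_s,e_b-q_2]$$

are supported on $G$.

Fix a frequency. By (5) and the Cauchy–Schwarz inequality, $D_1$ has squared norm at most $2|h|^2x_2y_1$ there. The vectors $fp_1$ and $fq_2$ are supported on $\{a\}$ and $\{b\}$, respectively. By (5), $D_2$ therefore has squared norm $|h|^2(x_1y_1+|\beta|^2f_{ss}y_2)$. Moreover $|\beta|^2f_{ss}\le f_{aa}\le\nu/g_{aa}=\nu x_1$. Proposition 2b) now gives

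$$I\le\int|h|^2\{x_1y_1+\min(2x_2y_1,\ \nu x_1y_2)\}\le J_{S_1}+\int|h|^2(2\nu\,x_1y_1\,x_2y_2)^{1/2}\le J_{S_1}+(2\nu J_{S_1}J_{S_2})^{1/2}.\qquad\square$$

Combining the two cases gives a statistical characterisation of decomposable graphs.

**PROPOSITION 10 (decomposability).** For a missing edge $(a,b)$ the following are equivalent:

(i) all minimal separators of $a$ and $b$ are complete;

(ii) $L_{\rm all}(\nu)=1$ for all $\nu$;

(iii) $L_{\rm all}(\nu)$ is bounded in $\nu$;

(iv) $L_{\rm one}(\nu)$ is bounded in $\nu$.

These conditions hold for all missing edges iff $G$ is decomposable.

*Proof.* By Propositions 5 and 6, (i) implies (ii) and (iv). Each of these implies (iii), which implies (i) by Proposition 8a). The last statement follows from the characterisation quoted in Section 2.1. □

Triangulating the graph does not avoid the loss. Let $\tilde G\supseteq G$ be decomposable, with $(a,b)$ still missing. By Proposition 5, the efficient information for $\tilde G$ is attained by combining separators of $\tilde G$. These are also separators of $G$, so this information is at most $J_{\rm all}$.

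## 5 Application to a Haemodynamic Graph

Fried & Didelez (2003, Section 5) analyse heart rate ($HR$), three blood pressures ($APM$, $PAPM$, $CVP$), blood temperature ($Temp$) and pulsoximetry ($SpO2$). We do not reanalyse their data, but treat the graph from their first step as given. With the ambiguous edges included, it is decomposable with cliques

$$\{HR,APM\},\quad\{APM,PAPM,Temp\},\quad\{PAPM,Temp,CVP\},\quad\{PAPM,CVP,SpO2\}.$$

Put $K_1=\{APM\}$, $K_2=\{PAPM,Temp\}$ and $K_3=\{PAPM,CVP\}$. Proposition 6 gives the following values for the seven missing edges.

| Missing edge | Minimal separators | Worst-case loss of the best subprocess |
|---|---|---|
| $(HR,PAPM)$, $(HR,Temp)$ | $K_1$ | 1 |
| $(APM,CVP)$ | $K_2$ | 1 |
| $(Temp,SpO2)$ | $K_3$ | 1 |
| $(HR,CVP)$ | $K_1,K_2$ | 2 |
| $(APM,SpO2)$ | $K_2,K_3$ | 2 |
| $(HR,SpO2)$ | $K_1,K_2,K_3$ | 3 |

Four of these edges can be tested efficiently in one subprocess. For the others, (10) combines three or five subprocesses into an efficient test.

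The only edge added during the original stepwise search was $(APM,CVP)$. It emerged in the subprocess $\{APM,CVP\}\cup K_2$, which is the efficient one for this edge. By Proposition 2a), its information at each frequency exceeds that of the saturated model by the factor

$$\big\{(1-|R_{APM,HR\cdot K_2}|^2)(1-|R_{CVP,SpO2\cdot K_2}|^2)\big\}^{-1}.$$

The reported finding is thus consistent with the strong association observed between $HR$ and $APM$.

## 6 Conclusion

The scope for improving separator checks is decided by the minimal separators of the edge in question. If all are complete, a short alternating sum of partial cross-spectra is efficient, and only saturated subprocess estimates are needed. If one is incomplete, no choice or combination of the separator restrictions for that pair has bounded loss. Restrictions on other pairs must then be used, as in Proposition 2b).

These are first-order results for Gaussian series, a fixed graph and a specified direction $h$. They do not describe the degrees of freedom saved in short series, the power of omnibus tests, or the effect of selecting $G$ from the same data. Also, $\mathcal F(G)$ includes processes whose partial correlation graph is a proper subgraph of $G$, as is appropriate during backward selection, and our examples use such processes. It remains open whether the loss for a fixed graph can grow at an order strictly between $\nu^{1/2}$ and $\nu$.
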